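# Sleeping Experts against Adaptive Adversaries: Thompson Sampling Determines the Minimax Regret up to a Graph-Dependent Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sleeping experts with feedback graphs when an adaptive adversary chooses the awake sets together with arbitrary losses in $[0,1]$. We ask for the minimax pseudo-regret against an arbitrary class of policies. Under bandit feedback, we prove that it is within a factor of 2 of the largest Bayesian regret of Thompson sampling, for every class, every number of experts and every horizon. For graphs with self-loops, the same holds with a factor that depends only on the graphs. This factor is at most 6 for disjoint unions of cliques and at most $3(\alpha+1)$ for undirected graphs with independence number $\alpha$. It must grow polynomially on stars. A lower bound for this one algorithm therefore yields a lower bound for all algorithms. We use this to obtain tight rates for sufficiently many policies whose advice ranges over any prescribed set. Finally, for learning with abstention at a fixed cost, with unrestricted prediction losses in $[0,1]$, we show that a weighted Rademacher complexity gives the minimax regret of every class at every horizon, up to a factor depending only on the cost.

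## 1. Introduction

In many sequential problems, only some experts are available at each round (Kleinberg et al., 2008), and selecting one reveals the losses of its neighbors in a graph (Mannor & Shamir, 2011). Cortes et al. (2019) combined these models and stressed that availability and losses are often dependent. Their main example is abstention, where the input affects both which experts predict and how well they do. They proposed competing with the best expert for each awake set, and proved logarithmic regret for i.i.d. rounds.

That benchmark is one of many. A learner may also compete with orderings of the experts, with predictor–rejector pairs, or with randomized rules that use side information. The underlying question is the same: given a benchmark, what is the smallest achievable regret when availability and losses can be arbitrarily dependent?

With full information, sequential Rademacher complexity answers this question up to a constant (Rakhlin et al., 2015). To our knowledge, there is no such result for bandit or abstention feedback. The general upper and lower bounds of Foster et al. (2022) differ by a factor that grows with the size of the class. Foster & Krishnamurthy (2018) give upper bounds in terms of metric entropy, and Cortes et al. (2018) treat finite and Lipschitz classes with abstention. For binary classes under apple-tasting feedback, Raman et al. (2024) leave a gap of $\sqrt{\log T}$. Even the worst-case rate for finite classes under bandit feedback was settled only recently, first for restricted learners (Ito, 2024; Cesa-Bianchi et al., 2025) and then for all learners against an adaptive adversary (Chase et al., 2025).

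We show that, against adaptive adversaries and up to a graph-dependent factor, the answer is the largest Bayesian regret of Thompson sampling (Thompson, 1933). Using Bayesian regret as an upper bound is standard (Bubeck et al., 2015; Russo & Van Roy, 2016; Lattimore & Szepesvári, 2019). Our main contribution is the converse.

The reason is as follows. Thompson sampling selects each expert with the same probability as the comparator, so adding known charges to the losses does not change its regret. The adversary can therefore charge each expert the value of the information it reveals. All choices then become equally good, and every learner has the same regret. It remains to keep the charges bounded, and this is where the graph enters.

Several ingredients have precedents. Gravin et al. (2016) used adversaries that equalize expected losses, and showed that probability matching is optimal for two or three experts with full information. Fair charges appear in Weber's (1992) proof of the Gittins theorem. Splitting of beliefs is due to Aumann & Maschler (1995). Our abstention result uses offset complexities (see Foster et al., 2015), and the repetition of an input until the learner queries it (see Helmbold et al., 2000; Chase et al., 2025).

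Section 2 defines the model and Section 3 states the characterization. Section 4 applies it to constrained advice, and Section 5 treats abstention. The proofs are in the appendices.

## 2. Preliminaries

There are $K$ experts and an arbitrary set of contexts. A context $x$ specifies a nonempty awake set $A(x)$ and a directed graph on $A(x)$ with all self-loops. It may also carry side information. We write $N_x(j)$ for the out-neighborhood of $j$, which contains $j$. *Bandit feedback* means that always $N_x(j)=\{j\}$.

At round $t$, the adversary chooses $x_t$ and $\ell_t\in[0,1]^{A(x_t)}$ as functions of the learner's earlier selections. The learner sees $x_t$, selects $I_t\in A(x_t)$, possibly at random, and observes $\ell_t$ on $N_{x_t}(I_t)$.

A *policy* $\pi$ maps each $x$ to a distribution $\pi(x)$ on $A(x)$. A benchmark is any nonempty class $\Pi$ of policies. The pseudo-regret of an algorithm $\mathcal A$ against an adversary $e$, and its minimax value, are

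$$\mathrm{Reg}_T(\mathcal A,e,\pi)=\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\langle\pi(x_t),\ell_t\rangle\big),\qquad R_T(\Pi)=\inf_{\mathcal A}\sup_{e,\ \pi\in\Pi}\mathrm{Reg}_T(\mathcal A,e,\pi).$$

An algorithm *achieves* $B:\Pi\to\mathbb R$ if $\mathrm{Reg}_T(\mathcal A,e,\pi)\le B(\pi)$ for all $e,\pi$. It is a *mixing* algorithm if it always draws $I_t$ from a distribution in the closed convex hull of $\{\pi(x_t):\pi\in\Pi\}$.

A *belief* $\mu$ is a finitely supported law on $\Pi$. A *prior* is a finitely supported law of a pair $(\pi^*,e)$. An adversary that knows $\pi^*$ and makes finitely supported random choices defines a prior, since it can make all those choices in advance.

Given a prior, Thompson sampling draws $I_t$ from the conditional mean of $\pi^*(x_t)$ given its history and $x_t$. It is a mixing algorithm, once we let it follow any policy on histories of probability zero. Its *Bayesian regret* is its regret averaged over that same prior. Let $\mathrm{TS}_T(\mu)$ be the supremum of this quantity over priors with $\pi^*\sim\mu$, and let $\mathrm{TS}_T(\Pi)=\sup_\mu\mathrm{TS}_T(\mu)$.

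A single round is described by a *design* at $\mu$. This is a context $x$ together with a finitely supported joint law of $(\pi,\ell)$, where $\pi\sim\mu$ and $\ell\in[0,1]^{A(x)}$. Define

$$\rho=\mathbb E\,\pi(x),\qquad \bar\ell=\mathbb E\,\ell,\qquad \gamma_i=\rho_i\bar\ell_i-\mathbb E[\pi_i(x)\ell_i],\qquad\gamma=\sum_{i\in A(x)}\gamma_i .$$

Thus $\gamma$ is the regret of Thompson sampling in that round, and $\gamma_i\le\rho_i\bar\ell_i\le\rho_i$.

Let $\mu^j$ be the random posterior of $\pi$ given the restriction of $\ell$ to $N_x(j)$. For a concave function $F$ on beliefs, the *value of the information* revealed by $j$ is

$$\iota_j(F)=F(\mu)-\mathbb E\,F(\mu^j).$$

By Jensen's inequality, this value is nonnegative, and it cannot increase when the observation is replaced by a function of it.

## 3. Thompson Sampling and the Minimax Regret

Let $L\subseteq A(x)$ be nonempty. Call $S\subseteq L$ *$L$-safe* if, for every $j\in A(x)$, some $j'\in L$ satisfies $N_x(j)\cap S\subseteq N_x(j')$. In words, whatever an expert sees of $S$ is also seen by a single member of $L$.

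Let $\kappa$ be the least integer such that, in every context, every nonempty $L$ can be partitioned into at most $\kappa$ sets that are $L$-safe. Singletons are safe, so $\kappa\le K$. Often $\kappa$ is much smaller.

**Proposition 1.** *Each bound below holds when all the graphs have the stated form.*

1. *If the out-neighborhoods within each connected component are nested, then $\kappa=1$. This includes disjoint unions of cliques.*
2. *If the independence number is at most $\alpha$, then $\kappa\le\alpha$ for undirected graphs and $\kappa\le1+2\alpha\log K$ for directed graphs.*
3. *For undirected graphs of maximum degree $D$, $\kappa\le D^2+1$.*
4. *If experts are points of $\mathbb R^d$, joined when their sup-norm distance is at most 1, then $\kappa\le3^d$.*

**Theorem 1.** *Consider adaptive adversaries, arbitrary losses in $[0,1]$ and graphs with all self-loops. Let $\lambda=2$ under bandit feedback and $\lambda=3(\kappa+1)$ otherwise. For every $\Pi$ and $T$,*

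$$\frac{\mathrm{TS}_T(\Pi)}{\lambda}\le R_T(\Pi)\le\mathrm{TS}_T(\Pi).$$

*More generally, let $B:\Pi\to\mathbb R$.*

*(i) If $\mathbb E_\mu B\ge\mathrm{TS}_T(\mu)$ for every belief $\mu$, then some mixing algorithm achieves $B$.*

*(ii) If some algorithm achieves $B$, then $\mathbb E_\mu B\ge\mathrm{TS}_T(\mu)/\lambda$ for every belief $\mu$.*

Parts (i) and (ii) determine, up to $\lambda$, all achievable trade-offs between the regrets to different policies. They also show that whenever $B$ is achievable, a mixing algorithm achieves $\lambda B$. For bandits, exploring outside the convex hull of the policies' advice thus gains at most a factor of 2.

Upper bounds for Thompson sampling are usually proved by comparing one-round regret with the decrease of a potential, such as entropy (Russo & Van Roy, 2016; Lattimore & Szepesvári, 2019). This method can always certify the optimal rate, up to the graph factor.

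**Corollary 1.** *Let $\Gamma(F)$ be the supremum of $\gamma-\sum_j\rho_j\iota_j(F)$ over all beliefs and designs. In the setting of Theorem 1,*

$$R_T(\Pi)\le\inf_F\{\sup F+T\,\Gamma(F)\}\le2\lambda R_T(\Pi),$$

*where $F$ ranges over bounded nonnegative concave functions on beliefs.*

Some dependence on the graph is necessary. On a star, it can pay to select the center only for its information (see Kocák & Carpentier, 2023).

**Proposition 2.** *Take an undirected star with $s\ge4$ leaves and all experts awake. Let $\Pi$ consist of the constant selections of a leaf, and let $T=\lfloor s/2\rfloor$. Then $\kappa=\alpha=s$ and $\mathrm{TS}_T(\Pi)/R_T(\Pi)=\Omega((s/\log s)^{1/3})$.*

## 4. Policies with Constrained Advice

Theorem 1 lets us prove lower bounds by analyzing a single algorithm, and we may do so on i.i.d. data. We illustrate this on a broad family of benchmarks.

Fix any family of *configurations*. Each consists of an awake set, a graph with self-loops on it, and a nonempty set $\Theta$ of distributions on it. A context is a configuration together with advice $\theta^1,\dots,\theta^M\in\Theta$. The class $\Pi_M$ has $M$ policies, and the $m$th follows $\theta^m$.

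A *test* is a configuration together with a finitely supported joint law of $\theta\in\Theta$ and a loss vector $\ell$. With $\rho=\mathbb E\theta$, its regret and information are

$$\gamma=\langle\rho,\mathbb E\ell\rangle-\mathbb E\langle\theta,\ell\rangle,\qquad h=\sum_j\rho_j\,\mathcal I\big(\theta;\ell|_{N(j)}\big),$$

where $\mathcal I$ is mutual information. Let $\psi(u)$ be the supremum of the average regret over finite mixtures of tests with average information at most $u$. This function is nonnegative and concave, and it depends on neither $M$ nor $T$.

**Theorem 2.** *The following hold in the setting of Theorem 1.*

*(a) If $M\ge\max\{256,T^2\}$, then*

$$\frac{T}{144(\kappa+1)}\,\psi\Big(\frac{\log M}T\Big)\le R_T(\Pi_M)\le T\,\psi\Big(\frac{\log M}T\Big).$$

*(b) Under bandit feedback, let $\mathcal C$ be the supremum of $\sum_i\mathrm{Var}(\theta_i)/\mathbb E\theta_i$ over tests, with $0/0=0$. If $M$ and $T/\log M$ exceed thresholds depending only on the configurations, then*

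$$\tfrac1{68}\sqrt{\mathcal C\,T\log M}\le R_T(\Pi_M)\le\sqrt{\mathcal C\,T\log M/2}.$$

The quantity $\mathcal C$ is the chi-squared capacity of Eldowa et al. (2024). Upper bounds of the form in (b) are due to them and to Cesa-Bianchi et al. (2025). For unconstrained advice, the lower bound follows from Chase et al. (2025). Theorem 2 gives a matching lower bound for every advice set in the stated ranges.

## 5. Online Learning with Abstention

Suppose now that expert $0$ stands for abstention. It is always awake, has a known loss $c\in(0,1)$, and reveals nothing else. The other experts are the possible predictions. Their losses are arbitrary in $[0,1]$, and selecting any of them reveals all losses. A predictor–rejector pair, possibly randomized, is a policy. Write $r_\pi(x)=1-\pi_0(x)$ for the probability that $\pi$ predicts.

Here the minimax regret has a formula that involves no partial feedback. A *weighted tree* is a finite binary tree in which each internal node has two children and a label $(x,z,w)$, with $z\in[-1,1]^{A(x)}$, $z_0=0$ and $w\ge1$. Independent uniform signs $\epsilon_1,\epsilon_2,\dots$ select a path from the root to a leaf, with labels $(x_s,z_s,w_s)$. Allowing the tree with no internal nodes, define

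$$\mathfrak S_\eta(\Pi)=\sup_{\text{trees}}\mathbb E\sup_{\pi\in\Pi}\sum_s\Big[\epsilon_sw_s\langle\pi(x_s),z_s\rangle-\eta w_s^2r_\pi(x_s)-\eta w_s\Big],$$

$$V_T(\Pi)=\inf_{\eta>0}\{\eta T+\mathfrak S_\eta(\Pi)\}.$$

The weight $w$ represents the number of rounds that one observation stands for. A policy pays the quadratic penalty only to the extent that it predicts. As in Cortes et al. (2019), an abstaining policy is treated as asleep.

**Theorem 3.** *Let $R_T^c$ be the minimax pseudo-regret in this abstention model against adaptive adversaries. For every $\Pi$, $T$ and number of predictions,*

$$\frac{\min\{c,1-c\}}{144}\,V_T(\Pi)\le R^c_T(\Pi)\le2V_T(\Pi).$$

*The lower bound holds even if all prediction losses lie in $\{0,1\}$.*

For a finite class, an exponential moment bound gives $\mathfrak S_\eta\le\log|\Pi|/(2\eta)$, which recovers the rate $\sqrt{T\log|\Pi|}$ of Cortes et al. (2018).

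With one prediction, Theorem 3 covers apple tasting, and zero-one classification with a fixed predictor and any class of rejectors. If several predictors compete under the binary zero-one loss, the two prediction losses must sum to one. In that case we claim only the upper bound.

## 6. Conclusion

Against adaptive adversaries with unrestricted bounded losses, the largest Bayesian regret of Thompson sampling determines the minimax regret of every benchmark. The factor is 2 for bandits and at most $3(\kappa+1)$ for graphs with self-loops. Our lower bounds use adaptivity and make no claim about i.i.d. environments. The optimal algorithms come from minimax duality and need not be efficient. The worst-case factor as a function of $\kappa$ remains open between orders $(\kappa/\log\kappa)^{1/3}$ and $\kappa$.

## A. Thompson Sampling

This appendix establishes Theorem 1 and Corollary 1. Set $(\lambda_1,\lambda_2)=(1,2)$ under bandit feedback and $(\kappa+1,3)$ otherwise, so that $\lambda=\lambda_1\lambda_2$.

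We define concave functions $W_n$ on beliefs, starting from $W_0=0$. Given $W_{n-1}$, abbreviate $\iota_j=\iota_j(W_{n-1})$. Call a design *affordable* if $\iota_j\le1$ for every awake $j$. Under bandit feedback, require instead that $\iota_j\le\bar\ell_j$. Let

$$D_n(\mu)=\sup_{\text{affordable designs at }\mu}\Big\{\gamma-\sum_j\rho_j\iota_j\Big\},\qquad W_n(\mu)=\sup\sum_kq_k\big[W_{n-1}(\mu_k)+D_n(\mu_k)\big].$$

The last supremum is over finite convex decompositions $\mu=\sum_kq_k\mu_k$, which makes $W_n$ concave. The design $\ell=0$ is affordable, so $0\le D_n\le1$. Hence $0\le W_n\le n$ and $W_n\ge W_{n-1}+D_n$.

The first lemma shows that affordable designs control all designs.

**Lemma 1.** *Every design at $\mu$ satisfies $\gamma\le\lambda_1\big(D_n(\mu)+\sum_j\rho_j\iota_j\big)$.*

*Proof.* Consider general graphs first, and let $L=\{j:\iota_j\le1\}$. For $i\notin L$ we have $\gamma_i\le\rho_i\le\rho_i\iota_i$, so

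$$\sum_{i\notin L}\gamma_i\le\sum_j\rho_j\iota_j.\tag{1}$$

If $L$ is empty, we are done. Otherwise, partition it into at most $\kappa$ sets that are $L$-safe. For one such set $S$, form a new design by setting all losses outside $S$ to zero. Its regret is $\sum_{i\in S}\gamma_i$.

The new observation at $j$ is determined by the losses on $N_x(j)\cap S$. It is therefore a function of the old observation at $j$, and also of the old observation at some $j'\in L$. Its value is at most $\min\{\iota_j,\iota_{j'}\}\le1$. The new design is thus affordable, and

$$\sum_{i\in S}\gamma_i\le D_n(\mu)+\sum_j\rho_j\iota_j .$$

Summing over the sets $S$ and adding (1) gives the claim.

Under bandit feedback, take $L=\{j:\iota_j\le\bar\ell_j\}$. Setting the losses outside $L$ to zero preserves $\iota_j$ on $L$ and makes it zero elsewhere. The resulting design is affordable, so $\sum_{i\in L}\gamma_i\le D_n(\mu)+\sum_{i\in L}\rho_i\iota_i$. For $i\notin L$, we have $\gamma_i\le\rho_i\bar\ell_i\le\rho_i\iota_i$. Adding these bounds proves the lemma. ∎

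The second lemma charges the learner for information.

**Lemma 2.** *For every $n$, $\mu$ and $\varepsilon>0$, there is an $n$-round prior with $\pi^*\sim\mu$ under which every algorithm has expected regret at least $W_n(\mu)/\lambda_2-\varepsilon$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Choose a decomposition $\mu=\sum_kq_k\mu_k$, and an affordable design at each $\mu_k$, that together attain $W_n(\mu)$ to within $\varepsilon/2$.

Given $\pi^*$, the adversary draws $k$ with probability $q_k\mu_k(\pi^*)/\mu(\pi^*)$. Condition on $k$, so that $\pi^*\sim\mu_k$. The adversary presents the context of the $k$th design and draws $\ell$ from that design given $\pi^*$. It then uses the losses

$$\tilde\ell_i=\frac{1+\ell_i-\bar\ell_i+\iota_i}{\lambda_2}.$$

By affordability, these lie in $[0,1]$. Given $k$, observing $\tilde\ell_i$ is equivalent to observing $\ell_i$.

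Suppose the learner selects $j$. Given $k$, this selection is independent of $(\pi^*,\ell)$. The expected regret of the round is therefore

$$\mathbb E\tilde\ell_j-\mathbb E\langle\pi^*(x),\tilde\ell\rangle=\frac1{\lambda_2}\Big(\iota_j+\gamma-\sum_i\rho_i\iota_i\Big).\tag{2}$$

The adversary knows $j$ and the observation, so it can compute the posterior $\mu_k^j$. It continues with the strategy given by the induction hypothesis for that posterior, using accuracy $\varepsilon/2$ and fresh randomness. The remaining rounds contribute at least

$$\frac{\mathbb E\,W_{n-1}(\mu_k^j)}{\lambda_2}-\frac\varepsilon2=\frac{W_{n-1}(\mu_k)-\iota_j}{\lambda_2}-\frac\varepsilon2.\tag{3}$$

The term $\iota_j$ cancels in the sum of (2) and (3). Whatever the learner selects, its total regret is at least

$$\frac1{\lambda_2}\Big(W_{n-1}(\mu_k)+\gamma-\sum_i\rho_i\iota_i\Big)-\frac\varepsilon2 .$$

Averaging over $k$ completes the induction. ∎

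The third lemma is a version of the minimax theorem of Lattimore & Szepesvári (2019). It also holds, with the same proof, for any restricted set of adversaries.

**Lemma 3.** *If every prior admits a mixing algorithm with expected regret at most $\mathbb EB(\pi^*)$, then some mixing algorithm achieves $B$.*

*Proof.* A mixing algorithm assigns to each history a point of a compact convex set. These algorithms form a compact space in the product topology. For fixed $(e,\pi)$, only finitely many histories can occur, so the regret is continuous on this space.

Fix finitely many pairs $(e,\pi)$. The set of regret vectors of mixing algorithms against them is compact. It is also convex. Indeed, an initial random choice between two algorithms can be simulated by averaging their distributions at each history, weighted by their conditional probabilities given the past selections.

The minimax theorem and the hypothesis now give a mixing algorithm that satisfies these finitely many constraints. By compactness, one satisfies all constraints. ∎

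*Proof.* [Theorem 1] Run Thompson sampling under a prior with $\pi^*\sim\mu$. Let $\mu_t$ and $\mu_t'$ be the posteriors of $\pi^*$ just before and just after $x_t$ is shown. Given the history and $x_t$, the law of $(\pi^*,\ell_t)$ is a design at $\mu_t'$, and $I_t\sim\rho$ is independent of this pair.

Put $n=T-t+1$. By Lemma 1, the expected regret of round $t$ is at most

$$\lambda_1\mathbb E\big[D_n(\mu_t')+W_{n-1}(\mu_t')-W_{n-1}(\mu_{t+1})\big]\le\lambda_1\mathbb E\big[W_n(\mu_t)-W_{n-1}(\mu_{t+1})\big].$$

The inequality holds because the possible values of $\mu_t'$ form a convex decomposition of $\mu_t$. Summing over $t$ gives $\mathrm{TS}_T(\mu)\le\lambda_1W_T(\mu)$.

If $B$ is achievable, Lemma 2 gives $\mathbb E_\mu B\ge W_T(\mu)/\lambda_2\ge\mathrm{TS}_T(\mu)/\lambda$. This is (ii). Part (i) follows from Lemma 3. Taking $B$ constant gives the bounds on $R_T(\Pi)$. ∎

*Proof.* [Corollary 1] For any admissible $F$, concavity gives $\mathbb EF(\mu_t')\le\mathbb EF(\mu_t)$. The expected regret of Thompson sampling at round $t$ is thus at most $\Gamma(F)+\mathbb E[F(\mu_t)-F(\mu_{t+1})]$. Summing and applying Theorem 1 proves the first inequality.

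For the second, take $F=\frac{\lambda_1}T\sum_{n=1}^TW_{n-1}$. Average Lemma 1 over $n$ and use $\sum_nD_n\le W_T$. This gives $T\,\Gamma(F)\le\lambda_1\sup W_T$. Also $\sup F\le\lambda_1\sup W_T$, and Lemma 2 gives $\sup W_T\le\lambda_2R_T(\Pi)$. ∎

## B. Dependence on the Graph

This appendix contains the two graph-specific arguments.

*Proof.* [Proposition 1] For part 1, consider a component that meets $L$. Among its members in $L$, the one with the largest out-neighborhood sees all the others. Hence $L$ itself is safe.

For part 2, every subset of $L\cap N_x(j')$ with $j'\in L$ is safe. It therefore suffices to dominate $L$ by its own members. In an undirected graph, a maximal independent subset of $L$ does so. In a directed graph, Turán's theorem shows that every nonempty vertex set $U$ has a member that sees at least $|U|/(2\alpha)$ vertices of $U$, counting itself. Greedy removal ends within $1+2\alpha\log K$ steps.

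For part 3, use $D^2+1$ colors so that distinct vertices within distance two have different colors. Each neighborhood contains at most one vertex of each color, so the color classes of $L$ are safe.

For part 4, partition $\mathbb R^d$ into half-open unit cubes and color them by their coordinates modulo 3. Each cube is a clique, and each neighborhood meets at most one cube of each color. Again the color classes of $L$ are safe. ∎

*Proof.* [Proposition 2] If $L$ is the set of leaves, an $L$-safe set has at most one element. With Proposition 1, this gives $\kappa=s$.

Let a uniformly random leaf have loss 0 throughout, and let all other experts have loss 1. Thompson sampling tries leaves without replacement until it finds this one. Its regret is $\sum_{t\le T}(1-t/s)\ge T/2$.

Another algorithm selects the center with probability $\delta$. Otherwise it follows exponential weights on the leaves, updated with importance-weighted observations from the center. The standard label-efficient analysis (Cesa-Bianchi et al., 2005) bounds its pseudo-regret by $\delta T+\sqrt{2T\log s/\delta}$. Taking $\delta=(\log s/T)^{1/3}$ gives $R_T(\Pi)\le3T^{2/3}(\log s)^{1/3}$. ∎

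## C. Constrained Advice

Both lower bounds in Theorem 2 come from one estimate for Thompson sampling. Throughout, $M\ge256$ and $u=\log M/(16T)$.

**Lemma 4.** *Take a finite mixture of tests with average regret $\gamma\ge0$ and average information at most $u$. Assume either that $M\ge T^2$, or that every test satisfies $\theta_j\le\sqrt M\rho_j$ almost surely for all $j$. Then $\mathrm{TS}_T(\Pi_M)\ge\gamma T/3$.*

*Proof.* Draw the comparator index $m^*$ uniformly. At each round, draw a fresh test from the mixture. Draw $\theta^1,\dots,\theta^M$ independently from its advice marginal, and draw $\ell$ from its conditional law given $\theta^{m^*}$.

The context is independent of $m^*$ and of the past. Thompson sampling can therefore draw an index $m_t$ from its posterior before seeing the context, and then follow $\theta^{m_t}$. The expected regret of the round is $\gamma$ if $m_t\ne m^*$, and zero otherwise.

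Let $P_m$ be the law of the indices, tests, advice, selections and observations given $m^*=m$. Let $P_0$ be their law for the same algorithm when, given the test, $\ell$ is drawn from its marginal independently of the advice. On histories impossible under the prior, let the algorithm draw a uniform index.

Put $k=\lceil T/\sqrt M\rceil$, and let $E_m$ be the event that index $m$ is drawn at least $k$ times. Stop the process at the $k$th draw of $m$, before that round is played. We bound the KL divergence of the stopped $P_m$ from the stopped $P_0$ by the chain rule. Only the observations contribute.

- If $m_t\ne m$, then $I_t$ is independent of $\theta^m$ given the test. The round contributes the average information, which is at most $u$.
- At most $k-1<T/\sqrt M$ played rounds have $m_t=m$. Under the first assumption there are none. Under the second, each contributes at most $\sqrt M\,u$, since $\theta^m_j\le\sqrt M\rho_j$.

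The divergence is thus at most $2Tu=\frac18\log M$.

Let $p=\frac1M\sum_mP_m(E_m)$ and $q=\frac1M\sum_mP_0(E_m)$. At most $T/k$ of the events occur, so $q\le M^{-1/2}$. Data processing and convexity of the binary divergence give

$$\tfrac p2\log M-\log2\le\mathrm{kl}(p,q)\le\tfrac18\log M .$$

Hence $p\le1/2$. With probability at least $1/2$, at least $15T/16$ rounds therefore have $m_t\ne m^*$. The regret is at least $15\gamma T/32\ge\gamma T/3$. ∎

*Proof.* [Theorem 2] Under any prior, each round of Thompson sampling defines a test, conditionally on the history and context. By data processing and the chain rule, the expected total information of these tests is at most the entropy of $\pi^*$, which is at most $\log M$. Averaging over rounds and histories gives $\mathrm{TS}_T(\Pi_M)\le T\psi(\log M/T)$ for all $M$ and $T$. This is the argument of Russo & Van Roy (2016).

In case (a), Lemma 4 and concavity give

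$$\mathrm{TS}_T(\Pi_M)\ge\frac T3\,\psi(u)\ge\frac T{48}\,\psi\Big(\frac{\log M}T\Big).$$

Theorem 1 now proves (a).

For (b), Pinsker's inequality gives $\mathrm{Var}(\mathbb E[\ell_i\mid\theta])\le\mathcal I(\theta;\ell_i)/2$. By Cauchy–Schwarz, every test satisfies

$$\gamma=-\sum_i\mathrm{Cov}(\theta_i,\ell_i)\le\sqrt{\mathcal Ch/2}.$$

By concavity the same holds for mixtures, which proves the upper bound.

For the lower bound, we may assume $\mathcal C>0$. Choose a law of $\theta$ with $\mathcal C'=\sum_i\mathrm{Var}(\theta_i)/\rho_i\ge\mathcal C/2$. Give loss $1/2$ to the experts with $\rho_i=0$. For the others, let $\Lambda\ge1$ bound all ratios $\theta_i/\rho_i$, and let $\ell_i$ be Bernoulli with conditional mean $\frac12-\delta(\theta_i/\rho_i-1)$, where $\delta=\sqrt{u/(4\mathcal C')}$.

These means lie in $[0,1]$ once $T/\log M$ is large enough that $\delta\Lambda\le1/2$. We have $\gamma=\delta\mathcal C'$. Since $\mathrm{kl}(\frac12+y,\frac12)\le4y^2$, we also have $h\le4\delta^2\mathcal C'=u$. For $M\ge\max\{256,\Lambda^2\}$, Lemma 4 and Theorem 1 yield

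$$R_T(\Pi_M)\ge\frac{\gamma T}6=\frac T{12}\sqrt{u\,\mathcal C'}\ge\frac1{68}\sqrt{\mathcal C\,T\log M}.\qquad∎$$

## D. Abstention

This appendix establishes Theorem 3. Put $a=\min\{c,1-c\}/2$. The next lemma converts one node of a weighted tree into regret.

**Lemma 5.** *Fix $x$ and $z$ as in a node label. Let $(\pi^*,\epsilon)$ be finitely supported, with $\epsilon$ a uniform sign. Suppose that $\beta=\mathbb E[\epsilon\langle\pi^*(x),z\rangle]>0$, and let $q=\mathbb E\,r_{\pi^*}(x)$. For every integer $t\ge1$, an adaptive adversary that knows only $\epsilon$ can force expected regret at least*

$$\frac a9\,\beta\min\{t,\sqrt{t/q}\}$$

*against $\pi^*$, using at most $t$ rounds and prediction losses in $\{0,1\}$.*

*Proof.* Write $f=\langle\pi^*(x),z\rangle$ and $r=r_{\pi^*}(x)$. Then $|f|\le r$, so $q>0$. Let $d=\min\{t,\lfloor1/q\rfloor\}$ and $k=\lfloor t/d\rfloor$.

Couple $\epsilon$ with independent uniform signs $\sigma_1,\dots,\sigma_k$ so that $\epsilon$ is their majority, with ties broken by a fair coin. The adversary draws these signs given $\epsilon$, conditionally independently of $\pi^*$. Define

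$$\beta_j=\mathbb E[\sigma_jf\mid\sigma_{<j}],\qquad q_j=\mathbb E[r\mid\sigma_{<j}].$$

Since $\mathbb E[f\mid\epsilon]=\mathbb Ef+\beta\epsilon$, we have $\beta_j=\beta\,\mathbb E[\sigma_j\epsilon\mid\sigma_{<j}]$. This is nonnegative because majority is monotone. Khintchine's inequality gives

$$\sum_j\mathbb E\beta_j=\beta\,\mathbb E\Big|\sum_j\sigma_j\Big|\ge\beta\sqrt{k/2}.$$

Moreover, $\beta_j\le q_j\le\max_\epsilon\mathbb E[r\mid\epsilon]\le2q$.

The adversary plays $k$ blocks. In block $j$, it sets $b=d\beta_j/(1+dq_j)\in[0,1]$. It presents $x$ and gives each prediction $i$ a fresh Bernoulli loss with mean $c+a(b-\sigma_jz_i)\in[0,1]$. The block ends when the learner predicts, or after $d$ rounds.

Condition on $\sigma_{<j}$, the losses in earlier blocks, and the learner's internal randomness. The learner receives no information until the block ends. Its selections and the block length are therefore fixed, while $(\sigma_j,\pi^*)$ retains its law given $\sigma_{<j}$.

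In each round, the comparator's expected loss is $c-a(\beta_j-bq_j)=c-ab/d$. The learner's expected loss is $c$ if it abstains and $c+ab$ if it predicts. Whether it predicts once or abstains $d$ times, the block has regret at least $ab$. Since $dq_j\le2$, this is at least $ad\beta_j/3$.

The total regret is at least $\frac a3\beta d\sqrt{k/2}$. The bounds $k\ge t/(2d)$ and $d\ge\frac12\min\{t,1/q\}$ finish the proof. ∎

*Proof.* [Theorem 3]

**Upper bound.** Fix $\eta$ with $\mathfrak S_\eta<\infty$. For bounded $G:\Pi\to\mathbb R$, define $\Phi(G)$ like $\mathfrak S_\eta$, with $G(\pi)$ added inside the supremum over $\pi$. Then $\Phi$ is convex, $\Phi(G)\ge\sup G$, and $\Phi(0)=\mathfrak S_\eta$. Attaching two trees below a new root $(x,z,w)$ shows that

$$\mathbb E_\epsilon\Phi\big(G+\epsilon w\langle\pi(x),z\rangle-\eta w^2r_\pi(x)\big)\le\Phi(G)+\eta w,\tag{4}$$

where the argument of $\Phi$ is read as a function of $\pi$.

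Run Thompson sampling under any prior. Given the history and $x_t$, let $p_t$ be its probability of predicting and let $\bar\ell_t$ be the mean loss vector. Note that $p_t$ is also the conditional mean of $r_{\pi^*}(x_t)$. Rounds with $p_t=0$ have zero regret, and we make no update in them. Otherwise put $w_t=1/p_t$ and, starting from $G_0=0$, set

$$G_t(\pi)=G_{t-1}(\pi)+\mathbb I\{I_t\ne0\}\big(w_t\langle\pi(x_t),\bar\ell_t-\ell_t\rangle-\eta w_t^2r_\pi(x_t)\big).$$

The function $G_t$ is determined by the observed history. The conditional mean of the increment at $\pi^*$ is the regret of the round minus $\eta$. The Bayesian regret is therefore at most $\eta T+\mathbb E\Phi(G_T)$.

Let $\ell_t'$ be a conditionally independent copy of $\ell_t$. By Jensen's inequality, replacing $\bar\ell_t-\ell_t$ with $\ell_t'-\ell_t$ can only increase the conditional mean of $\Phi(G_t)$. This difference is symmetric in law, has entries in $[-1,1]$, and vanishes at coordinate $0$. By (4), the conditional mean of $\Phi(G_t)-\Phi(G_{t-1})$ is at most $p_t\eta w_t=\eta$.

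The Bayesian regret is thus at most $2\eta T+\mathfrak S_\eta$. Minimizing over $\eta$ and applying Lemma 3 gives $R_T^c\le2V_T$.

**Lower bound.** Assume $V_T>0$, since otherwise there is nothing to prove. Fix $0<\eta<V_T/(2T)$, so that $\mathfrak S_\eta>\eta T$. Choose a tree, and a policy at each leaf, for which the expected sum exceeds $\eta T$. Let $\pi^*$ be the policy at the end of the random path.

At an internal node $v$, define $\beta_v$ and $q_v$ as in Lemma 5, conditionally on reaching $v$, with $\epsilon$ the sign used at $v$. Put $\tau_v=w_v+w_v^2q_v\ge1$. Summing along the path, we have

$$\mathbb E\sum_v(w_v\beta_v-\eta\tau_v)>\eta T.$$

Call $v$ *good* if $w_v\beta_v\ge\eta\tau_v$. Set $g_v=w_v\beta_v$ at good nodes and $g_v=0$ elsewhere. Then $\mathbb E\sum_vg_v>\eta T$.

Restart the path at a node that maximizes the expected sum of the $g_v$ from that node onward. This leaves $\beta_v$ and $q_v$ unchanged in its subtree. Let $Y$ be the sum along the restarted path, and let $y=\mathbb EY>\eta T$.

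The square $Y^2$ is at most twice the sum, over nodes $v$ on the path, of $g_v$ times the sum from $v$ onward. By maximality, $\mathbb EY^2\le2y^2$. Since $\min\{Y,y\}\ge Y-Y^2/(4y)$, we obtain

$$\mathbb E\min\{Y,\eta T\}\ge\frac{\eta T}y\,\mathbb E\min\{Y,y\}\ge\frac{\eta T}2.\tag{5}$$

The adversary draws this path in advance and follows it with a budget of $T$ rounds. At each good node, let $t_v$ be the smaller of $\lceil\tau_v\rceil$ and the remaining budget. If $t_v\ge1$, the adversary applies Lemma 5 and subtracts $t_v$ from the budget. Any rounds left at the end use independent Bernoulli losses of mean $c$, which give zero expected regret.

Each $t_v$ is determined by $v$. Given that $v$ is reached, the earlier interaction is independent of the rest of the path. The total expected regret is therefore at least

$$\frac a9\,\mathbb E\sum_{v\text{ good}}h_v(t_v),\qquad\text{where } h_v(t)=\beta_v\min\{t,\sqrt{t/q_v}\}.$$

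The function $h_v$ is increasing and concave, with $h_v(0)=0$ and $h_v(\tau_v)\ge g_v$. As $t_v\le2\tau_v$, this implies

$$h_v(t_v)\ge g_v\min\{1,t_v/\tau_v\}\ge\eta t_v/2.$$

If the budget is exhausted, the sum of the $h_v(t_v)$ is at least $\eta T/2$. Otherwise, every good node receives its full allocation and the sum is at least $Y$. In both cases it is at least $\frac12\min\{Y,\eta T\}$.

By (5), every algorithm has expected regret at least $a\eta T/36$ under this prior. Letting $\eta$ increase to $V_T/(2T)$ gives $R_T^c\ge\min\{c,1-c\}\,V_T/144$. ∎
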